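# Retrofit Control with Online Environment Modeling: Asymptotically Optimal $\mathcal H_\infty$ Attenuation in Stable Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retrofit control lets an operator add a controller to one subsystem of a stable network without knowing the remainder, called the environment. Existing designs based on an approximate environment model leave a performance gap that depends on the modeling error. We construct a nonlinear retrofit controller that closes this gap asymptotically. The network is continuous-time, linear and finite-dimensional. The operator knows its own subsystem, which has no feedthrough to the measured outputs, and measures those outputs and the interconnection signals exactly. The order and gain of the environment are unknown. For disturbances acting on the operator's subsystem, one controller attains every attenuation level above the $\mathcal H_\infty$-optimum for the true environment, up to an additive multiple of the disturbance peak. When several operators learn at once, stability is preserved. Each also attains its optimal level for its own disturbance asymptotically, provided that the disturbances have bounded power, peak $o(\sqrt T)$, and cross-correlations $O(T^{1-\kappa})$ on $[0,T]$ for some $\kappa>0$. Examples show that linear time-invariant retrofit controllers cannot do this, that the peak term cannot be dropped, and that $O(T^{1-\kappa})$ cannot be relaxed to $o(T)$. Computational efficiency is not claimed.

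**Keywords:** Retrofit control, Online modeling, Modular design, Network systems, Adaptive control.

## 1 Introduction

A large network, such as a power grid, is seldom designed by one party. Each operator has a model of its own equipment and wants to upgrade it without consulting the others. Retrofit control [2] is a framework for such modular design. Everything outside one subsystem is regarded as an unknown *environment*, and the added controller must keep the network stable whenever it was stable beforehand.

Ishizaki, Kawaguchi, Sasahara and Imura [1] showed how to build an approximate environment model into a retrofit controller without risking stability. Their performance bound is the sum of an assumed level and a gap caused by the modeling error. They name online modeling, and its simultaneous use by several operators, as future work. Later studies parameterize all linear time-invariant (LTI) retrofit controllers, also for unstable subsystems, and bound the performance when several are installed [3,4]. Models identified from data are used in [5]. However, no choice of model or parameter lets one LTI retrofit controller be near-optimal for all environments, as Section 2.3 shows.

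In this paper, we let the controller choose its environment model online. We use the state-space setting of [1], with an exact subsystem model and exact measurements. Let $\gamma^\star(\overline G)$ be the optimal $\mathcal H_\infty$ level for a designer who knows the environment $\overline G$ and need not respect the retrofit requirement. We construct one retrofit controller with the following property. For every finite-dimensional LTI environment for which the network is stable, and every $\gamma>\gamma^\star(\overline G)$, there is a constant $\bar c$ such that

$$\|z\|_T\le\gamma\|d\|_T+\bar c\,\|d\|_{\mathrm{pk},T}\tag{1}$$

for all $T$ and all local disturbances $d$. Here the network starts at rest and has no other disturbance. The peak norm does not grow with the duration of a bounded disturbance, so the gap in [1] is reduced to a bounded transient. For each fixed environment, the gain achieved in [1] is also retained to any accuracy if a tuning integer is large enough. Finally, any number of operators can use the method at once. Their local optimality survives persistent disturbances elsewhere, under a decorrelation condition.

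The closest results outside retrofit control concern the $\ell_1$ criterion. Poolla and Shamma [6] obtain optimal asymptotic rejection of bounded disturbances by switching. Sokolov [7] uses the control criterion to select among models consistent with the data. Minimax adaptive control [8,9] certifies one $\ell_2$-gain over a prescribed model set, and its distance from the optimum for each model is studied in [10]. Non-stochastic control [11] gives sublinear regret for unknown stable discrete-time plants, using random probing, observed costs and prior bounds. Our controller is deterministic, does not measure $z$, and uses no prior bound on the environment or the disturbances.

Several of our tools are known. Preferring the plausible model that promises the best performance goes back to Kumar and Becker [12]. Least-squares confidence sets updated when a determinant doubles are taken from [13]. We also use dual Youla coordinates for identification [14], all-pass expansions [15], and switching with reset of a Youla parameter [16]. The new part is the worst-case analysis leading to (1) and to its network version.

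Section 2 reviews retrofit control and gives a motivating example. Section 3 develops the controller and proves the main results. Section 4 shows that two of their restrictions are unavoidable, and Section 5 concludes.

**Notation.** Signals are locally square integrable and, unless stated otherwise, vanish for $t<0$. The $\mathcal L_2$-norm and inner product on an interval $I$ are $\|f\|_I$ and $(f,g)_I$. We write $\|f\|_T:=\|f\|_{[0,T]}$, $\|f\|:=\|f\|_{[0,\infty)}$, $f^{<a}:=f1_{(-\infty,a)}$, and

$$\|f\|_{\mathrm{pk},T}:=\sup_t\|f1_{[0,T]}\|_{[t,t+1]}.$$

The Euclidean and spectral norms are $|\cdot|$. The set of stable, proper, real rational transfer matrices is $\mathcal{RH}_\infty$. If $M\in\mathcal{RH}_\infty$ and $M-M(\infty)$ has impulse response $k_M$, we set

$$\|M\|_*:=|M(\infty)|+\int_0^\infty\sqrt{1+t}\,|k_M(t)|\,dt.$$

This norm is submultiplicative and bounds the $\mathcal L_2$- and $\mathcal L_\infty$-gains. Constants $c$ depend only on data known to the operator. Constants $\bar c$ may also depend on the environment and the target level. Both may change from line to line, and neither depends on $T$ or the signals.

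## 2 Review of Existing Retrofit Control

### 2.1 General Formulation

The subsystem of interest and its environment are

$$G:\quad\dot x=Ax+Bu+Lv+Wd,\quad w=\Gamma x,\quad y=Cx,\quad z=Sx+Du,\tag{2}$$

$$\overline G:\quad\dot{\bar x}=\bar A\bar x+\bar Bw+\bar W\bar d,\quad v=\bar C\bar x+\bar Dw.\tag{3}$$

Here $u$ is the control input, $y$ the measurement output, $z$ the evaluation output, and $v,w$ the interconnection signals. The disturbances $d$ and $\bar d$ act on the subsystem and the environment, respectively. The interconnection of (2) and (3) is the *preexisting system*. The environment is *admissible* if the state matrix of this system is Hurwitz. Neither $A$ nor $\bar A$ has to be Hurwitz.

**Assumption 2.1.** The operator knows (2) and measures $y,w,v$ exactly. The environment is admissible and otherwise unknown.

This assumption is in force throughout. Since our controller is nonlinear, we state the retrofit requirement in terms of trajectories.

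**Definition 2.1.** A deterministic causal controller $(y,w,v)\mapsto u$ is a *retrofit controller* if, for every admissible environment, all initial states $x(0),\bar x(0)$, and all $d,\bar d\in\mathcal L_2$, the solution exists for all time, $u\in\mathcal L_2$, and

$$\sup_t|(x(t),\bar x(t))|\le\bar c\,\bigl(|x(0)|+|\bar x(0)|+\|d\|+\|\bar d\|\bigr).$$

The state $(x,\bar x)$ then belongs to $\mathcal L_2$ and tends to zero. For LTI controllers we keep the meaning in [1], namely internal stability for every admissible environment.

Let $T_{zd}$ be the closed-loop map from $d$ to $z$. Our benchmark $\gamma^\star(\overline G)$ is the infimum of $\|T_{zd}\|_\infty$ over all LTI controllers that internally stabilize the network with this particular $\overline G$.

### 2.2 Review of Linear Retrofit Controllers

Take a model $\overline G_{\rm apx}$ and a controller $\hat K$ that stabilizes the interconnection of $G$ and $\overline G_{\rm apx}$. Let $\hat T^+_{zd}$ and $\hat T^+_{wd}$ be the maps from $d$ to $z$ and $w$ in that model loop. The controller of [1] is

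$$\dot{\hat x}=A\hat x+L\{v-\overline G_{\rm apx}(w-\Gamma\hat x)\},\qquad u=\hat K(y-C\hat x,\;w-\Gamma\hat x).\tag{4}$$

**Proposition 2.1 (known results).** Let $G$ be stable.

(i) [1, Theorems 3.1–3.3] If $\overline G_{\rm apx}$ is admissible, then (4) is a retrofit controller and

$$\|T_{zd}\|_\infty\le\|\hat T^+_{zd}\|_\infty+\|G_{zv}(I-\overline GG_{wv})^{-1}(\overline G-\overline G_{\rm apx})\hat T^+_{wd}\|_\infty.\tag{5}$$

(ii) [3, Theorem 1] An LTI controller $K$ is a retrofit controller if and only if it stabilizes $G$ and $G_{wu}U_v=0$, where $U_v$ is the map from $v$ to $u$ in the loop of $G$ and $K$.

The right-hand side of (5) is at least $\gamma^\star(\overline G)$ for every model.

### 2.3 Motivating Example

Let $\varphi=1/(s+1)$ and $\alpha\ge0$, and consider

$$y=\varphi d,\qquad w=(\varphi d,\ \varphi u),\qquad z=(\varphi(v+u),\ \alpha u).$$

Every environment $v=kw_1$ with $k\in\mathbb R$ is admissible, and the gain without control is $|k|$.

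**Proposition 2.2.** In this example $\gamma^\star\le\alpha|k|$. However, every LTI retrofit controller has $|T_{zd}(0)|\ge|k|$ for all $k\ge0$ or for all $k\le0$.

*Proof.* The controller $u=-ky$ gives the first claim. For an LTI retrofit controller, Proposition 2.1(ii) forces $U_v=0$. Hence $u=Ud$ with $U$ independent of $k$, and the first entry of $T_{zd}(0)$ is $k+U(0)$. $\square$

For small $\alpha$, almost complete rejection is possible with knowledge of $k$. Yet each LTI retrofit controller is no better than no control for half of these environments. A step disturbance shows that it then violates (1) for every $\gamma<|k|$.

## 3 Theoretical Developments

### 3.1 Signal Decomposition: Output Rectifier for Online Modeling

Since an admissible environment exists, there are $F$ and $H$ such that $A+LF$ and $A+H\Gamma$ are Hurwitz. We use the rectifier

$$\begin{aligned}\dot\chi&=(A+H\Gamma)\chi+Lv-Hw,&\dot\psi&=(A+H\Gamma)\psi+Bu,\\ r&=w-\Gamma\chi,\quad q=v-F\chi,&e&=\bigl(y-C(\chi+\psi),\ w-\Gamma(\chi+\psi)\bigr),\end{aligned}\tag{6}$$

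with $\chi(0)=\psi(0)=0$. The signal $e$ will drive the control, and $(r,q)$ will be the data for modeling.

**Proposition 3.1.**

(i) Whatever $u$ and $v$ are,

$$\dot\xi=(A+H\Gamma)\xi+Wd,\qquad\xi(0)=x(0),\qquad e=(C\xi,\Gamma\xi).\tag{7}$$

(ii) For zero initial states, $q=\overline Qr+n$, where $\overline Q\in\mathcal{RH}_\infty$ and $n$ is the output of a stable LTI system driven by $\bar d$.

(iii) For every $Q\in\mathcal{RH}_\infty$, $u=Qe$ is an LTI retrofit controller. Conversely, for zero initial states and $\bar d=0$, every LTI controller that stabilizes the network with a given $\overline G$ produces $u=Qe$ for some $Q\in\mathcal{RH}_\infty$. For the controller (4), this $Q$ does not depend on $\overline G$.

*Proof.* For (i), differentiate $\xi:=x-\chi-\psi$.

For (ii), note that $\dot\chi=A\chi+Lv-Hr$ and $w=\Gamma\chi+r$. Together with (3), this is a system with the state matrix of the preexisting system, input $(r,\bar d)$, and output $q$.

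For (iii), the loop with $u=Qe$ is a cascade of (7), $Q$, the preexisting system and (6), all of which are stable. Conversely, $\zeta:=x-\xi$ satisfies

$$\dot\zeta=A\zeta+Bu+Lv-[\,0\ \ H\,]e,\qquad(y,w)=(C\zeta,\Gamma\zeta)+e.$$

Thus a stable loop around $G$ driven by $d$ can be rewritten as the same loop driven by $e$. For (4), the state $x-\hat x$ obeys the stable loop of $G$, $\overline G_{\rm apx}$ and $\hat K$, to which the same argument applies. $\square$

Fix a base controller $Q_0\in\mathcal{RH}_\infty$, for example zero or the one given by (4), and write $u=Q_0e+\tilde u$. Since $\dot\chi=(A+LF)\chi+Lq-Hr$, for zero initial states we have

$$e=P_{ed}d,\qquad r=P_{re}e+P_{ru}\tilde u,\qquad z=P_{zd}d+P_{zu}\tilde u+P_{zq}q.\tag{8}$$

All the matrices $P_{\bullet}$ are stable and known to the operator. The middle identity also holds for nonzero initial states.

A *design* is a pair $\sigma=(X,Q)$ in $\mathcal{RH}_\infty$, where $X$ is a model of $\overline Q$. Its assumed level is $\hat\gamma(\sigma):=\|T_\sigma\|_\infty$, where

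$$N_X:=P_{zu}+P_{zq}XP_{ru},\qquad T_\sigma:=P_{zd}+P_{zq}XP_{re}P_{ed}+N_XQP_{ed}.\tag{9}$$

Let $z^{\rm ext}:=P_{zq}n$, which is the response of the preexisting system to $\bar d$ alone, and let $z^{\rm own}:=z-z^{\rm ext}$. Substitution in (8) gives, for every design and every input $\tilde u$,

$$z^{\rm own}=T_\sigma d+P_{zq}(\overline Q-X)r+N_X(\tilde u-Qe).\tag{10}$$

This extends the cascade decomposition behind (5). We allow an optional gain limit $\beta\in(0,\infty]$ and set

$$\gamma_\beta(\overline G):=\inf\{\hat\gamma(\overline Q,Q):Q\in\mathcal{RH}_\infty,\ \|Q\|_*<\beta\}.\tag{11}$$

By Proposition 3.1(iii), $\gamma_\infty=\gamma^\star$. Moreover, $\gamma_\beta$ decreases to $\gamma^\star$ as $\beta\to\infty$.

### 3.2 Controller Design: Online Selection of Environment Models

Let $\lambda:=(1-s)/(1+s)$. Let $\mathcal P_m$ be the space of real matrix polynomials in $\lambda$ of degree less than $m^2$, of the size required by the context. For $Y\in\mathcal P_m$, let $|Y|_2$ be the Euclidean norm of its coefficients. Each $M\in\mathcal{RH}_\infty$ has a power series in $\lambda$, whose truncation to $\mathcal P_m$ is denoted by $M_m$.

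**Proposition 3.2.** Let $M\in\mathcal{RH}_\infty$.

(i) For $Y\in\mathcal P_m$, $\|Y\|_*\le cm^6|Y|_2$. Also, $|M_m|_2$ is bounded and $\|M-M_m\|_*=O(\varrho^{m^2})$ for some $\varrho<1$.

(ii) For $h\ge0$,

$$\|Mf^{<a}\|_{[a-h,\infty)}\le\|M\|_*\sqrt{1+h}\,\sup_{t<a}|f(t)|.\tag{12}$$

(iii) For $h>0$, there is $\theta\in[a-h,a]$ such that, for all $b\ge\theta$,

$$\|Mf\|_{[\theta,b]}\le\|M\|_\infty\|f\|_{[\theta,b]}+\|M\|_*\|f\|_a/\sqrt h.\tag{13}$$

*Proof.* (i) On the imaginary axis, $|\lambda^k-(-1)^k|\le2k/|1+s|$ and $|(\lambda^k)''|\le4k^2/|1+s|^3$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\|\lambda^k\|_*\le1+c\,\|(1+t)^2k_{\lambda^k}\|\le c(k+1)^2.$$

This gives the first bound. As a function of $\lambda$, $M$ has no pole in the closed unit disk. Its coefficients therefore decay geometrically, which gives the others.

(ii) The delay of $f^{<a}$ by $\tau$ has norm at most $\sqrt{h+\tau}\sup_{t<a}|f|$ on $[a-h,\infty)$. Apply Minkowski's inequality and $h+\tau\le(1+h)(1+\tau)$.

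(iii) We have $\|Mf^{<\theta}\|_{[\theta,\infty)}\le\int_0^\infty|k_M(\tau)|\,\|f\|_{[\theta-\tau,\theta]}\,d\tau$. The mean of $\|f\|^2_{[\theta-\tau,\theta]}$ over $\theta\in[a-h,a]$ is at most $\tau\|f\|_a^2/h$. Hence some $\theta$ makes the integral at most $\|M\|_*\|f\|_a/\sqrt h$. The remaining part of $f$ contributes the first term of (13), by causality. $\square$

We now define $\tilde u$. The parameters are $\beta$ and an integer $m_0\ge1$. Let $p(t):=\max_{[0,t]}|e|$ and $t_*:=\inf\{t:e(t)\ne0\}$.

**Stages.** Stage $0$ is $[0,t_*+1)$, and $\tilde u=0$ there. For $j\ge1$, let $E_j:=2^j\|e\|_{t_*+1}$. Stage $j$ consists of the times $t\ge t_*+1$ with $E_j/2\le\|e\|_t<E_j$. We call $E_j$ its *scale*.

**Phases.** In a stage with scale $E$, the *class* $\mu(t)$ is the largest integer $m\ge m_0$ such that $2^{m^2}p(t)<E$. If there is none, $\mu(t)=0$ and $\tilde u(t)=0$. The class is nonincreasing within a stage. A *phase* is a maximal subinterval of a stage on which the class is a positive constant.

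**Candidates.** Consider a phase with starting time $a$, class $m$ and scale $E$. On the models in $\mathcal P_m$, define the positive definite quadratic form

$$V_t(Y):=\|Yr\|_{[a,t]}^2+16^{-m}E^2|Y|_2^2.\tag{14}$$

Let $\hat X_t$ minimize $\|q-Yr\|^2_{[a,t]}+16^{-m}E^2|Y|_2^2$ over $Y\in\mathcal P_m$. A design $(X,Q)$ with $X,Q\in\mathcal P_m$ is a *candidate* at time $t$ if

$$\|X\|_*\le m,\qquad\|Q\|_*\le\min(m,\beta),\qquad V_t(X-\hat X_t)\le4^{-m}E^2.\tag{15}$$

**Episodes.** The start of a phase is a *decision time*. At a decision time $t'$, select a candidate with the least $\hat\gamma$, breaking ties by a fixed rule. A minimizer exists by compactness; if there is no candidate, take $Q=0$. Apply $\tilde u=Q(e1_{[t',\infty)})$ until the phase ends or $\det V_t=2\det V_{t'}$. In the latter case, make a new decision. The interval on which one decision is applied is an *episode*.

Thus complex models are allowed only when the accumulated energy is large relative to the peak. Put $g(t):=\sqrt{1+\log_2(1+t)}$.

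**Proposition 3.3.** A phase of class $m$ contains at most $cm^3$ episodes. If $t$ lies in a phase with starting time $a$, class $m$ and scale $E$, then $m\le g(t)$ and

$$\sup_{[0,t]}\max(|e|,|\tilde u|)\le\sqrt{p(t)E}\le2^{-m^2/2}E,\tag{16}$$

$$\|Mr\|_{[a,t]}\le cm\|M\|_*E\quad\text{for all }M\in\mathcal{RH}_\infty.\tag{17}$$

Furthermore,

$$|\tilde u|\le2^{-m_0}E_j\ \text{ in stages }0,\dots,j,\qquad\|\tilde u\|_T\le\min(\beta,g(T))\|e\|_T.\tag{18}$$

*Proof.* We have $2^{m^2}<E/p(t)\le2\|e\|_t/p(t)\le2\sqrt t$, so $m\le g(t)$. During an episode, $|\tilde u(t)|\le mp(t)$ and $p(t)<2^{-m^2}E$. Since $m2^{-m^2/2}\le1$ and $m2^{-m^2}\le2^{-m}$, it follows that $|\tilde u(t)|\le\sqrt{p(t)E}$ and $|\tilde u(t)|\le2^{-m_0}E$. The peak and the scale never decrease, so (16) and the first part of (18) hold.

The filter $Q$ starts from rest in each episode $I$. Hence $\|\tilde u\|_I\le\min(m,\beta)\|e\|_I$, which gives the second part of (18). For (17), write

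$$Mr=MP_{re}e+MP_{ru}(\tilde u1_{[a,\infty)})+MP_{ru}\tilde u^{<a}.$$

Use $\|e\|_t\le E$ for the first term, $\|\tilde u\|_{[a,t]}\le mE$ for the second, and (12) with $h=0$ for the third.

By (17) and Proposition 3.2(i), $V_t\preceq(1+cm^{14}16^m)V_a$. The model space has dimension at most $cm^2$. Therefore the determinant can double at most $cm^3$ times. $\square$

**Theorem 3.1.** For any $Q_0$, $m_0$ and $\beta$, the controller above is a retrofit controller. If $\beta<\infty$, the $\mathcal L_2$-gain from $(d,\bar d)$ to $(x,\bar x,u)$ is finite for every admissible environment.

*Proof.* By (7), $e$ is continuous and unaffected by the control, and it alone determines the stages and phases. A bounded interval meets finitely many phases, and hence finitely many episodes. Between switching times the loop is LTI, so the solution exists for all time.

If $d\in\mathcal L_2$, then $\|e\|+\sup|e|\le c(|x(0)|+\|d\|)$. There are then finitely many stages, so the class is bounded and $\tilde u\in\mathcal L_2$. By (18), $\sup|\tilde u|\le\|e\|$. The preexisting system is stable and driven by $(u,d,\bar d)$, which gives the bound in Definition 2.1. The last claim follows from (18). $\square$

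### 3.3 Performance Analysis: Removal of the Modeling Gap

Let $\gamma_0:=\hat\gamma(\overline Q,0)$ be the actual gain achieved by the base controller. If the base controller is (4), then $\gamma_0$ is the left-hand side of (5). The following theorem is our main result.

**Theorem 3.2.** Let the environment be admissible, the initial states zero, and $\bar d=0$.

(a) For any $m_0$ and every $\gamma>\gamma_\beta(\overline G)$, there is $\bar c$ such that (1) holds for all $T$ and all $d$. In particular, for $\beta=\infty$ one controller satisfies (1) for every admissible $\overline G$ and every $\gamma>\gamma^\star(\overline G)$.

(b) For every $\gamma>\gamma_0$, there is $m_*$, depending on the environment, such that $m_0\ge m_*$ implies $\|z\|_T\le\gamma\|d\|_T$ for all $T$ and all $d$.

*Proof.* For later use we allow $\bar d\ne0$. Call a decision time $t$ *clean* if, with $a,m,E$ the data of its phase,

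$$|(n,Yr)_{[a,t]}|\le\tfrac13\,8^{-m}E^2|Y|_2\quad\text{for all }Y\in\mathcal P_m.\tag{19}$$

Fix $T$. Let $E_*\ge0$ be such that all decision times before $T$ in stages with $E_j>E_*$ are clean. We prove that, for $\gamma>\gamma_\beta$,

$$\|z^{\rm own}\|_T\le\gamma\|d\|_T+\bar c\,\bigl(\|d\|_{\mathrm{pk},T}+g(T)E_*\bigr).\tag{20}$$

If $\bar d=0$, we can take $E_*=0$, and (20) is (a).

Choose $\sigma^\circ=(\overline Q,Q^\circ)$ and $\gamma'$ with $\|Q^\circ\|_*<\beta$ and $\hat\gamma(\sigma^\circ)<\gamma'<\gamma$. For (b), take $Q^\circ=0$. Write $\delta:=\|d\|_T$ and $p:=p(T)$. By (7), $p\le c\|d\|_{\mathrm{pk},T}$, and $E_j\le c\delta$ for every stage $j\ge1$ begun by time $T$. Until the last step, no constant depends on $m_0$.

*Step 1: the selected design is good.* By Proposition 3.2(i) and (17), there is $m_1$ such that the following hold for all $m\ge m_1$:

- $(\overline Q_m,Q^\circ_m)$ satisfies the two norm bounds in (15), and its level is at most $\gamma'$.
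- $4^{-m}|\overline Q_m|_2\le2^{-m}/3$.
- $\|(\overline Q-\overline Q_m)r\|_{[a,t]}\le2^{-m}E/3$ throughout every phase of class $m$.

Let $t'$ be a clean decision time of class $m\ge m_1$, and put $Y:=\hat X_{t'}-\overline Q_m$. The normal equations for $\hat X_{t'}$ give

$$V_{t'}(Y)=\bigl((\overline Q-\overline Q_m)r+n,\ Yr\bigr)_{[a,t']}-16^{-m}E^2(\overline Q_m,Y)_2,$$

where $(\cdot,\cdot)_2$ is the inner product of coefficients. Both $\|Yr\|_{[a,t']}$ and $4^{-m}E|Y|_2$ are at most $V_{t'}(Y)^{1/2}$. With (19), this yields $V_{t'}(Y)^{1/2}\le2^{-m}E$.

Hence $(\overline Q_m,Q^\circ_m)$ is a candidate. The selected design $\sigma=(X,Q)$ therefore satisfies $\hat\gamma(\sigma)\le\gamma'$ and $V_{t'}(X-\overline Q_m)\le4\cdot4^{-m}E^2$. During the episode, $V_t\succeq V_{t'}$ and $\det V_t\le2\det V_{t'}$, so $V_t\preceq2V_{t'}$. Thus, until the episode ends,

$$\|(\overline Q-X)r\|_{[a,t]}\le(\sqrt8+\tfrac13)2^{-m}E.\tag{21}$$

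*Step 2: patching.* Divide $[0,T)$ into consecutive blocks $[t_k,t_{k+1})$, $k=0,\dots,K$, of three kinds. The *initial block* consists of stage $0$ and all stages with $E_j\le E_*$. In each later stage, every episode of class at least $m_1$ is a block. The rest of that stage, where $\mu<m_1$, is a *terminal block*.

For each block we shall find $\theta_k\le t_k$ and $\varepsilon_k\ge0$ such that

$$\|z^{\rm own}\|_{[\theta_k,b]}\le\gamma'\|d\|_{[\theta_k,b]}+\varepsilon_k\quad\text{for all }b\in[\theta_k,t_{k+1}].\tag{22}$$

Put $\theta'_k:=\min_{l\ge k}\theta_l$ and $\theta'_{K+1}:=T$. The intervals $[\theta'_k,\theta'_{k+1})$ are disjoint and cover $[0,T)$. If the $k$th is nonempty, then $\theta_k'=\theta_k$ and $\theta'_{k+1}\le t_{k+1}$, so (22) applies to it. The triangle inequality in $\ell_2$ gives

$$\|z^{\rm own}\|_T\le\gamma'\delta+\sum_k\varepsilon_k.\tag{23}$$

*Step 3: estimates for the blocks.* On the initial block, $\|e\|_{t_1}\le p+E_*$ and $\|\tilde u\|_{t_1}\le g(T)E_*$. Applying (10) with $\sigma^\circ$, we may take $\theta_0=0$ and

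$$\varepsilon_0=\bar c\,\bigl(\|Q^\circ\|_*(p+E_*)+g(T)E_*\bigr).$$

Next consider an episode block, with design $\sigma=(X,Q)$ and phase data $a,m,E$. Let $f:=(\overline Q-X)r$. Before $t_{k+1}$, identity (10) reads

$$z^{\rm own}=T_\sigma d+P_{zq}(f1_{[a,\infty)})+P_{zq}f^{<a}+N_X\tilde u^{<t_k}-N_XQe^{<t_k}.$$

By (21), the second term has norm at most $c2^{-m}E$ up to time $t_{k+1}$. Put $\ell:=2^{-m^2/2}E$. By (16) and (8), $|e|,|\tilde u|\le\ell$ and $|f|\le\bar cm\ell$ before $t_k$. Also, $\|N_X\|_*$, $\|N_XQ\|_*$ and $\|T_\sigma\|_*$ are at most $cm^2$.

Take $h:=\delta/\ell$, so that $1+h\le ch$. Choose $\theta_k\in[t_k-h,t_k]$ by applying (13) to $T_\sigma d$, and bound the last three terms by (12). This gives (22) with

$$\varepsilon_k=c2^{-m}E+\bar cm^2\sqrt{\ell\delta}\le\bar c\,2^{-m}\sqrt{E\delta}.$$

Finally, for a terminal block, (10) with $\sigma^\circ$ reads

$$z^{\rm own}=T_{\sigma^\circ}d+N_{\overline Q}\tilde u^{<t_k}+N_{\overline Q}(\tilde u1_{[t_k,\infty)}-Q^\circ e).$$

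The class is below $m_1$ on this block, so the last term has norm at most $\bar cE$ up to time $t_{k+1}$. It vanishes there if $Q^\circ=0$ and $m_0\ge m_1$. Treat the first two terms as before, now with $\ell:=2^{-m_0}E$ from (18). We obtain

$$\varepsilon_k\le\bar c\,2^{-m_0/2}\sqrt{E\delta}+\bar cE,$$

where the last summand is absent if $Q^\circ=0$ and $m_0\ge m_1$.

*Step 4: summation.* Let $\omega(l):=\sum_{m\ge l}m^32^{-m}$, and take $l\ge\max(m_0,m_1)$. A stage has at most one phase of each class, and hence at most $cm^3$ episodes of class $m$.

In a stage with $E_j>2^{l^2}p$, the class is at least $l$ up to time $T$. Such a stage contributes at most $\bar c\,\omega(l)\sqrt{E_j\delta}$ to (23). Any other stage after the initial block contributes at most $\bar c\sqrt{E_j\delta}$. Since the scales form a geometric sequence,

$$\sum_k\varepsilon_k\le\bar c\,\Bigl(\omega(l)\delta+\sqrt{2^{l^2}p\delta}+p+g(T)E_*\Bigr),$$

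with $\bar c$ independent of $l$. Choose $l$ so that $\bar c\,\omega(l)\le(\gamma-\gamma')/2$. The square-root term is at most $(\gamma-\gamma')\delta/2$ plus a constant multiple of $p$. This proves (20).

For (b), let $m_0\ge m_1$. Since $Q^\circ=0$ and $E_*=0$, we have $\varepsilon_0=0$. Step 3 then gives

$$\sum_k\varepsilon_k\le\bar c\,\bigl(\omega(m_0)+2^{-m_0/2}\bigr)\delta,$$

which is at most $(\gamma-\gamma')\delta$ for large $m_0$. $\square$

Because $\|d\|_{\mathrm{pk},T}\le\|d\|_T$, part (a) implies a finite gain from $d$ to $z$ even when $\beta=\infty$. Part (a) holds for every $m_0$, so it remains valid when $m_0$ is increased to obtain (b).

> **NOTE** No excitation condition is imposed, and the selected models need not converge to $\overline Q$. A wrong model is harmless if it predicts $q$ well along the actual trajectory and promises a level no worse than $\gamma'$. Step 1 shows that every model selected at a clean time of sufficiently high class has both properties.

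### 3.4 Network Analysis: Simultaneous Online Modeling

Consider subsystems $G_1,\dots,G_N$ of the form (2), coupled by a finite-dimensional proper LTI map from $(w_i)$ to $(v_i)$. Suppose that the state matrix of the uncontrolled network is Hurwitz. Some or all operators install the controller of Section 3.2 with their own parameters, and the others use $u_j=0$. They do not communicate.

For operator $i$, the rest of the uncontrolled network is an admissible environment $\overline G_i$ with input $\bar d=(d_j,u_j)_{j\ne i}$. Let $z_i^{\rm ext}$ be the response of $z_i$ to that input. We measure correlation by

$$\operatorname{cor}_T(f,f'):=\sup_{I,\tau}\Bigl|\int_If(t)f'(t-\tau)^{\mathsf T}dt\Bigr|,$$

where the interval $I$ and its shift $I-\tau$ both lie in $(-\infty,T]$.

**Theorem 3.3.** For arbitrary initial states and $\mathcal L_2$ disturbances, the state of the preexisting network is bounded as in Definition 2.1 and tends to zero.

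Next, let the initial states be zero. Suppose that, for some $\kappa\in(0,1]$ and all $i\ne j$,

$$\|d_i\|_T=O(\sqrt T),\qquad\|d_i\|_{\mathrm{pk},T}=o(\sqrt T),\qquad\operatorname{cor}_T(d_i,d_j)=O(T^{1-\kappa}).\tag{24}$$

Then every operator $i$ using the controller obtains

$$\|z_i\|_T^2\le\gamma_{\beta_i}(\overline G_i)^2\|d_i\|_T^2+\|z_i^{\rm ext}\|_T^2+o(T).\tag{25}$$

For $\beta_i=\infty$, the level in (25) is $\gamma^\star(\overline G_i)$.

*Proof.* By (7), $e_i$ depends only on $x_i(0)$ and $d_i$. The proof of Theorem 3.1 therefore applies to all operators at once and gives the first claim.

The quantity $\operatorname{cor}_T$ is subadditive in each argument. It does not increase when an argument is multiplied by the indicator of an interval. It grows by at most the factor $\|M\|_*$ when an argument is filtered by $M\in\mathcal{RH}_\infty$.

The input $\tilde u_i$ is a sum of terms $1_IQ(e_i1_I)$, one for each episode $I$. By (24), there are $O(\log T)$ stages up to time $T$. By Proposition 3.3, the norms $\|Q\|_*$ of all episodes up to $T$ sum to $O(g(T)^5\log T)=O(\log^4T)$. Hence, for $i\ne j$,

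$$\operatorname{cor}_T\bigl((d_i,\tilde u_i),(d_j,\tilde u_j)\bigr)=O(T^{1-\kappa}\log^8T).\tag{26}$$

This estimate holds however the decisions of one operator depend on the signals of the others.

The signals $r_i$ and $z_i^{\rm own}$ are fixed stable filters of $(d_i,\tilde u_i)$. The signals $n_i$ and $z_i^{\rm ext}$ are fixed stable filters of $(d_j,\tilde u_j)_{j\ne i}$. By (26) and Proposition 3.2(i), uniformly over decision times $t\le T$,

$$|(n_i,Yr_i)_{[a,t]}|\le m^6|Y|_2\,O(T^{1-\kappa}\log^8T).$$

Since $m\le g(T)$, we have $m^68^m=T^{o(1)}$. For large $T$, condition (19) therefore holds in every stage with scale above $E_*:=T^{1/2-\kappa/4}$.

Now (20) gives $\|z_i^{\rm own}\|_T\le\gamma\|d_i\|_T+o(\sqrt T)$ for every $\gamma>\gamma_{\beta_i}(\overline G_i)$. As $\|d_i\|_T=O(\sqrt T)$, the same holds with $\gamma=\gamma_{\beta_i}(\overline G_i)$. Finally, (26) gives $(z_i^{\rm own},z_i^{\rm ext})_{[0,T]}=o(T)$, and (25) follows. $\square$

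Condition (24) holds, for example, for finite sums of sinusoids whose frequencies differ between subsystems. The outside disturbances may be much stronger than $d_i$. The term $z_i^{\rm ext}$ is not minimized; the controller (4) also leaves the response to $\bar d$ unchanged.

## 4 Analytical Examples

### 4.1 Necessity of the Peak Term

**Proposition 4.1.** There are a stable subsystem and two static admissible environments, both with $\gamma^\star\le2$, such that every retrofit controller has gain above $2.19$ from $d$ to $z$ for one of them. Thus (1) cannot hold in general with $\bar c=0$.

*Proof.* Let $\varphi=100/(s+100)$ and

$$y=\varphi d_1,\quad w=\varphi d_2,\quad z_1=\lambda\varphi(y+u)+\varphi v_1,\quad z_2=\lambda\varphi(y-u)+\varphi v_2.$$

The environments are $v=(2w,0)$ and $v=(0,2w)$. The controllers $u=-y$ and $u=y$, respectively, achieve gain $2$.

For $t_1>0$, define the unit vectors $f_-=\sqrt2\,\mathrm e^{t-t_1}1_{t<t_1}$ and $f_+=\sqrt2\,\mathrm e^{t_1-t}1_{t>t_1}$ in $\mathcal L_2(\mathbb R)$. The all-pass filter $\lambda$ is unitary on this space and maps $f_-$ to $f_+$. Moreover, $(\varphi^2f_\pm,f_\pm)=\rho:=\varphi(1)^2$.

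Apply $d_1=f_-1_{t\ge0}$ and $d_2=f_+$, so that $\|d\|^2\le2$. Before $t_1$ the measurements are identical in the two environments. Hence $b:=(\varphi u,f_-)$ is the same in both. Let $\rho':=(\varphi^2d_1,f_-)$, which tends to $\rho$ as $t_1\to\infty$.

If $b\ge0$, the first environment gives $(z_1,f_+)=\rho'+b+2\rho$ and $(z_2,f_+)=\rho'-b$, where we use $u\in\mathcal L_2$. Therefore $\|z\|^2\ge(\rho'+2\rho)^2+\rho'^2$. If $b<0$, the second environment gives the same bound. Letting $t_1\to\infty$, the larger of the two gains is at least $\sqrt5\,\rho>2.19$. $\square$

### 4.2 Necessity of a Decorrelation Rate

**Proposition 4.2.** Replace $O(T^{1-\kappa})$ in (24) by $o(T)$. There are then two stable networks with the same first subsystem such that no deterministic causal controller for that subsystem guarantees (25), with level $\gamma^\star$, in both.

*Proof.* Let $\varphi=1/(s+1)$ and

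$$y_1=\varphi d_1,\quad w_1=\varphi u_1,\quad z_1=(\varphi^2y_1+\varphi v_1,\ u_1),\quad w_2=\varphi(v_2+d_2).$$

The coupling is $v_2=w_1$ and $v_1=kw_2$ with $k\in\{0,1\}$. Then

$$z_1=\bigl(\varphi^3(d_1+ku_1)+k\varphi^2d_2,\ u_1\bigr).$$

For $k=0$, we have $\gamma^\star=1$. For $k=1$, the controller $u_1=-y_1/2$ has squared gain $\nu^3(1-3\nu/4)+\nu/4$ at a frequency where $|\varphi|^2=\nu$. This is at most $\nu^2(1-3\nu/4)+\nu/4$, which increases on $[0,1]$ to $1/2$. Hence $(\gamma^\star)^2\le1/2$.

Let $k=0$, let $d_1$ be the unit step, and let $d_2=0$. Then $\|z_1\|_T^2=T+\|u_1\|_T^2+O(1)$, so (25) forces $\|u_1\|_T=o(\sqrt T)$.

Now let $k=1$ and $d_2=-\varphi u_1$, with $u_1$ the signal just obtained. The controller sees the same measurements, so $\|z_1\|_T^2=T+o(T)$ again. Since $\|d_2\|_T=o(\sqrt T)$, the relaxed condition (24) holds and $\|z_1^{\rm ext}\|_T^2=o(T)$. This contradicts (25). $\square$

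## 5 Concluding Remarks

We have shown that, in the state-space setting of [1] with exact local models and measurements, the environment need not be modeled in advance. The main conclusions are as follows.

- For local disturbances, one retrofit controller attains every level above the $\mathcal H_\infty$-optimum for the true environment, up to a peak term that is unavoidable in general.
- Several operators can learn simultaneously without losing stability. Under (24), each attains its optimal level for its own disturbance asymptotically.

The constant in (1) depends on the environment and may be large. The controller stores past data and solves a nonconvex finite-dimensional problem at each decision time. An efficient implementation, and performance guarantees under measurement noise or errors in the subsystem model, remain open.
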